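# Why Do Cheap Attacks Fail? A Short Proof of the Reward-Poisoning Characterization for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit reward poisoning in linear MDPs, in which an adversary with a sublinear budget tries to make every no-regret learner adopt a target policy. Aguilar Escamilla et al. (2026) state that this is possible exactly when a margin $\epsilon^*$ is positive. Their necessity argument is a long analysis of LSVI-UCB on corrupted data. We give a short proof from the Bellman equation, Hoeffding's inequality and compactness. It treats $\epsilon^*<0$ and $\epsilon^*=0$ together. The idea is to use a learner that keeps playing every policy that could still be optimal, so that any cheap attack on it must leave behind a reward parameter with positive margin. The published statement admits several readings, and some are false. In particular, sufficiency requires the margin to be measured with the optimal $Q$-function, whereas necessity also holds with the $Q$-function of the target policy. We also characterize attackability when the adversary may tailor its attack to the number of episodes.

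## 1 Introduction

A reinforcement learning agent learns what to do from its rewards, so an adversary who edits them may be able to choose the agent's policy. In a linear model the rewards of different actions are tied together, and this can make some targets expensive to enforce. Wang, Xu and Wang (2022) described the cheap targets in linear bandits through a convex program. The main result of Aguilar Escamilla et al. (2026, Theorem 4.2), which we call the *source*, extends this description to finite-horizon linear MDPs.

The hard direction is necessity, which asks for one no-regret learner that resists every cheap attack. The source uses LSVI-UCB. This requires upper and lower bounds on exploration bonuses, a backward induction on corrupted value estimates, and a conversion from value weights to reward parameters. It also requires a growing ridge parameter, and hence a new regret analysis. That argument treats $\epsilon^*<0$. The case $\epsilon^*=0$ is addressed only in the proof sketch.

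The theorem leaves the choice of learner open, and a different choice removes all of these steps. Our contributions are as follows.

**Contribution 1: A short proof of the characterization.** Our learner retains every model that has agreed with the data at all times, and cycles through the optimal policies of those models. If it settles on the target, some reward parameter is retained forever. That parameter satisfies the constraints of the program and has positive margin. The complete proof is Appendix A.

**Contribution 2: The scope of the statement.** The source does not define the $Q$-function inside its theorem. Its introduction speaks of the optimal $Q$-function, while its computations use that of the target policy. We prove the equivalence for the first reading. For the second, we prove necessity and show that sufficiency is false in general (Remark 4.3). Remarks 4.4 and 4.5 explain our conventions on the reward class and the state space.

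**Contribution 3: Horizon-aware attacks.** If the adversary may use a different attack for each number of episodes, the same argument gives an exact criterion. It can differ from the original one only at $\epsilon^*=0$, and there it sometimes does (Section 5).

## 2 Related Work

**Attackability.** The closest works are the source and its bandit predecessor (Wang, Xu and Wang, 2022). Both prove necessity by extracting a feasible parameter from the estimates of an optimistic learner, and we know of no other proof. We keep their observation that a sublinear budget cannot move the average reward of the target. Our sufficiency proof uses their attack and claims no novelty. Rangi et al. (2022) showed that the feasibility of poisoning in episodic MDPs depends on whether rewards are bounded.

**Elimination, Detection and Decoys.** Our learner is a variant of Structured Arm Elimination (Tirinzoni et al., 2020) with policies as arms. That algorithm belongs to the elimination family studied by Even-Dar et al. (2006). Wang, Wang and Wang (2024) detect poisoning by intersecting confidence intervals over time, as we do. The parameter we extract resembles the *decoys* that govern the failure of greedy learning (Slivkins et al., 2025; Saravanan and Salla, 2026). The vanishing subsidy in Section 5 is in the spirit of Zhang et al. (2023). What we add is the observation that elimination with nested confidence sets yields the necessity of a strictly positive margin.

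## 3 Problem Formulation

We use the episodic setting of Jin et al. (2020), with horizon $H$, a finite state set $\mathcal S$, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$.

**Definition 3.1 (Linear MDP and occupancy measure).** Fix known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$. The class of reward parameters is
$$\Theta=\{\vartheta=(\vartheta_1,\dots,\vartheta_H):\ \|\vartheta_h\|_2\le\sqrt d\ \text{ for all }h\}.$$
A *model* $(P,\vartheta)$ consists of dynamics $P$ (an initial law and transition kernels $P_h$) and a parameter $\vartheta\in\Theta$. Its mean rewards are $r^\vartheta_h(s,a)=\langle\phi(s,a),\vartheta_h\rangle$, so $|r_h^\vartheta|\le\sqrt d$. It is a *linear MDP* if $P_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)P_h^{(i)}$ for some distributions $P_h^{(i)}$.

For a deterministic policy $\pi=(\pi_h)_{h\le H}$, let $d_h^{\pi,P}(s)$ be the probability of being in state $s$ at stage $h$. The return of $\pi$ is
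$$J_{P,\vartheta}(\pi)=\sum_{h,s}d_h^{\pi,P}(s)\,r_h^\vartheta(s,\pi_h(s)).$$
A policy is *optimal* if it attains $J^*_{P,\vartheta}=\max_\pi J_{P,\vartheta}(\pi)$.

A clean reward is its mean plus fresh noise. The noise law is centered and $1$-sub-Gaussian, depends only on $(h,s,a)$, and may be the point mass at zero.

Before episode $t$ the learner selects a deterministic policy $\pi^t$, possibly at random. Its regret in a model is $\mathrm{Reg}(T)=\sum_{t\le T}(J^*-J(\pi^t))$. Fix any $\delta\in(0,1/2)$. A learner is *no-regret* if, in every linear MDP with features $\phi$, it has $\mathrm{Reg}(T)=o(T)$ with probability at least $1-\delta$.

### 3.1 Threat Model

The environment is a linear MDP $(P,\theta)$, and the adversary has a deterministic target policy $\pi^\dagger$. The adversary knows the environment, the learner and the history, and may replace each clean reward by any real number. Let $C(T)$ be the sum of the absolute changes in the first $T$ episodes. As in the source's necessity proof, an attack is one strategy applied along an infinite run.

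Define the support of the target and its smallest occupancy by
$$Z=\{(h,s):d_h^{\pi^\dagger,P}(s)>0\},\qquad p=\min_{(h,s)\in Z}d_h^{\pi^\dagger,P}(s)>0.$$
A policy *follows* $\pi^\dagger$ if the two agree on $Z$, and *deviates* otherwise. By induction on $h$, a policy that agrees with $\pi^\dagger$ on $Z$ before stage $h$ has the same occupancy as $\pi^\dagger$ at stage $h$. Let $N(T)$ count the episodes $t\le T$ in which $\pi^t$ deviates.

## 4 Theoretical Characterization of Attackability

We state the criterion and the theorem, outline the proof, and then discuss the hypotheses.

**Definition 4.1 (Attackability).** The MDP is *attackable* with respect to $\pi^\dagger$ if, for every no-regret learner, some attack achieves $N(T)+C(T)=o(T)$ with probability at least $1-\delta$.

Let $Q_h^\vartheta$ and $V_h^\vartheta$ be the optimal value functions of $(P,\vartheta)$. Define the margin and the feasible set by
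$$m(\vartheta)=\min_{(h,s)\in Z}\ \min_{a\ne\pi_h^\dagger(s)}\big[Q_h^\vartheta(s,\pi_h^\dagger(s))-Q_h^\vartheta(s,a)\big],$$
$$F=\{\vartheta\in\Theta:\ r_h^\vartheta(s,\pi_h^\dagger(s))=r_h^\theta(s,\pi_h^\dagger(s))\ \text{ for all }(h,s)\in Z\}.$$
In this notation the source's program is
$$\epsilon^*=\max_{\vartheta\in F}m(\vartheta).\tag{1}$$
The maximum is attained because $m$ is continuous and $F$ is a compact set containing $\theta$.

**Theorem 4.2.** *The MDP is attackable with respect to $\pi^\dagger$ if and only if $\epsilon^*>0$. More precisely:*

1. *Suppose $\epsilon^*>0$, and let $\theta^\dagger$ attain (1). One attack makes every learner see a clean run of $(P,\theta^\dagger)$. With regret measured in that model,*
$$N(T)\le\frac{\mathrm{Reg}(T)}{p\,\epsilon^*},\qquad C(T)\le2\sqrt d\,H\,N(T).$$

2. *There is a no-regret learner, depending on neither $(P,\theta)$ nor $\pi^\dagger$, with the following property. If $\epsilon^*\le0$, then under every attack, with probability at least $1-\delta$,*
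$$\liminf_{T\to\infty}\frac{N(T)+C(T)}{T}>0.$$

Since $\delta<1/2$, the two parts imply the equivalence. Part 2 also rules out an attack that meets a sublinear bound with probability $1-\delta$ for each large $T$ separately. By Fatou's lemma, such an attack would meet the bound infinitely often with probability at least $1-\delta$.

*Proof Sketch of Theorem 4.2.* **Sufficiency.** The adversary shifts the mean rewards from $\theta$ to $\theta^\dagger$. Episodes that follow the target cost nothing, and every other episode adds at least $p\epsilon^*$ to the regret.

**Necessity.** The learner cycles through the optimal policies of all retained models, or through all policies if no model is left. The adversary cannot alter states, so with high probability the true dynamics are never discarded. Under a successful attack the sets of retained reward parameters stay nonempty. They are nested and compact, so they share a point $\theta^\dagger$. Every optimal policy of $(P,\theta^\dagger)$ is played in every cycle and must therefore follow the target. This gives $m(\theta^\dagger)>0$. A sublinear budget cannot move the average rewards of such a policy, which gives $\theta^\dagger\in F$. $\square$

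**Remark 4.3 (The two $Q$-functions).** Let $\epsilon^\dagger$ be the value of (1) when $Q^\vartheta$ is replaced by the $Q$-function of $\pi^\dagger$, as in Appendix B.1 of the source. Then $\epsilon^*\ge0$ implies $\epsilon^\dagger\ge\epsilon^*$. So Theorem 4.2 proves necessity for this reading too: attackability implies $\epsilon^\dagger>0$.

The converse holds when no action leads out of $Z$, for example when $H=1$. It is false in general, because two successive deviations can be profitable when no single deviation is. Appendix C.1 proves these claims and gives a three-state example with $\epsilon^*<0<\epsilon^\dagger$.

**Remark 4.4 (The reward class).** The proof is unchanged if $\Theta$ is replaced, both in (1) and in the definition of no-regret, by any compact subset containing $\theta$.

This matters because the source requires rewards in $[0,1]$ in its model but not in its program. If learners need low regret only for such rewards, the theorem holds with that constraint added to $\Theta$. If the constraint is left out of the program, necessity still follows from part 2, but sufficiency fails. To see this, take $H=1$, one state, two actions with features $e_1,e_2$, and $\theta=(0,1)$, with the first action as target. The program has value $\sqrt2$ without the constraint and $0$ with it.

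**Remark 4.5 (Finiteness).** The source's proof also needs a finite state space, since it uses $|\mathcal S|$ and the smallest occupancy. The equivalence already fails for countable $\mathcal S$ (Appendix C.2).

**Efficient computation of (1).** With the optimal $Q$-function, the test $\epsilon^*>0$ is still a convex quadratic program. Let $V^{\dagger,\vartheta}$ be the value function of $\pi^\dagger$ in $(P,\vartheta)$. Maximize $\epsilon$ over $\vartheta\in F$ and numbers $v_h(s)$, subject to $v_{H+1}=0$, $v=V^{\dagger,\theta}$ on $Z$, and
$$v_h(s)\ge r_h^\vartheta(s,a)+\sum_{s'}P_h(s'\mid s,a)\,v_{h+1}(s')+\epsilon\,\mathbf 1\{(h,s)\in Z,\ a\ne\pi_h^\dagger(s)\}\tag{2}$$
for all $h,s,a$. The value is positive exactly when $\epsilon^*>0$ (Appendix C.3).

## 5 Horizon-Aware Attack

Suppose now that the adversary is told $T$ in advance. Call the MDP *horizon-aware attackable* if, for every no-regret learner, there are numbers $\eta_T\to0$ and one attack for each $T$ such that the $T$-th attack achieves $N(T)+C(T)\le\eta_TT$ with probability at least $1-\delta-\eta_T$.

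**Theorem 5.1.** *The MDP is horizon-aware attackable if and only if $F$ meets the closure of $U=\{\vartheta\in\Theta:m(\vartheta)>0\}$. In particular, it is horizon-aware attackable when $\epsilon^*>0$, and it is not when $\epsilon^*<0$.*

**Remark 5.2.** The two notions of attackability can differ at $\epsilon^*=0$. Take $H=1$ and one state. Give the target action the feature $(\frac12,\frac12)$, give one other action the feature $(1,0)$, and let $\theta=(1,1)$. The norm bound forces $F=\{\theta\}$, so $\epsilon^*=0$. However, $(1-\eta,1)\in U$ for all $\eta\in(0,1)$, so $\theta$ lies in the closure of $U$.

**Proof sketch.** For sufficiency, the adversary uses parameters in $U$ that approach $F$ slowly as $T$ grows. For necessity, the parameter retained by our learner now depends on $T$, so we take a limit point instead of a common point. Appendix B gives the details.

## 6 Conclusion

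The characterization of attackable linear MDPs follows from a simple property of elimination: a learner that plays every plausible optimal policy can be steered cheaply only if some reward parameter certifies a positive margin. Our learner serves only as a witness for the theorem. It enumerates policies, so it is inefficient and its regret bound has large constants. We do not address the source's further claim that LSVI-UCB itself resists these attacks, or its black-box results.

## Appendix A: Proof of Theorem 4.2

### A.1 Sufficiency Proof

**Lemma A.1.** *Consider the model $(P,\vartheta)$.*

*(a) If $m(\vartheta)>0$, every deviating policy $\pi$ has $J^*-J(\pi)\ge p\,m(\vartheta)$.*

*(b) If $m(\vartheta)\le0$, some optimal policy deviates.*

*Proof.* Telescoping the Bellman equation along a trajectory of $\pi$ gives the standard identity
$$J^*-J(\pi)=\sum_{h,s}d_h^{\pi,P}(s)\big[V_h^\vartheta(s)-Q_h^\vartheta(s,\pi_h(s))\big],$$
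in which every term is nonnegative.

(a) Choose $(h,s)\in Z$ with $\pi_h(s)\ne\pi_h^\dagger(s)$ and $h$ minimal. Then $d_h^{\pi,P}(s)=d_h^{\pi^\dagger,P}(s)\ge p$, and the corresponding bracket is at least $m(\vartheta)$.

(b) At some $(h,s)\in Z$, an action other than $\pi^\dagger_h(s)$ maximizes $Q_h^\vartheta(s,\cdot)$. A greedy policy that selects this action is optimal and deviates. $\square$

*Proof of Theorem 4.2, part 1.* At each step the adversary adds $r_h^{\theta^\dagger}(s,a)-r_h^\theta(s,a)$ to the clean reward. The learner then sees a clean run of the linear MDP $(P,\theta^\dagger)$, and Lemma A.1(a) gives $p\,\epsilon^*N(T)\le\mathrm{Reg}(T)$.

A policy that follows $\pi^\dagger$ stays in $Z$ and takes only target actions. Its episodes cost nothing, because $\theta^\dagger\in F$. Any other episode costs at most $2\sqrt d\,H$. $\square$

### A.2 Necessity Proof

Let $K$ be the number of deterministic policies, and set
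$$w_n=\sqrt{\frac2n\log\frac{8KH|\mathcal S|n^2}{\delta}}.$$
Suppose $\pi$ has been played at least $n$ times. Let $s_h^i$ and $\hat r_h^i$ be the state and reward that the learner saw at stage $h$ of the $i$-th play of $\pi$, and put
$$f_n^\pi(h,s)=\frac1n\sum_{i\le n}\mathbf 1\{s_h^i=s\},\qquad g_n^\pi(h,s)=\frac1n\sum_{i\le n}\mathbf 1\{s_h^i=s\}\,\hat r_h^i.$$
The learner tests candidate dynamics $P'$ and candidate parameters $\vartheta\in\Theta$ by
$$\big|f_n^\pi(h,s)-d_h^{\pi,P'}(s)\big|\le w_n,\tag{3}$$
$$\big|g_n^\pi(h,s)-f_n^\pi(h,s)\,r_h^\vartheta(s,\pi_h(s))\big|\le w_n.\tag{4}$$

> **Algorithm 1 (Policy elimination).** For $k=0,1,2,\dots$:
>
> 1. Let $\mathcal P_k$ be the set of dynamics satisfying (3), and $\Theta_k$ the set of parameters satisfying (4). The tests range over all $\pi,h,s$ and *every* $n$ from $1$ to the number of plays of $\pi$ in the first $k$ rounds.
> 2. In round $k+1$, play once each policy that is optimal for some model in $\mathcal P_k\times\Theta_k$. If this product is empty, play every policy once.

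The sets $\mathcal P_k$ and $\Theta_k$ decrease with $k$, and each $\Theta_k$ is compact. A round has between $1$ and $K$ episodes. Because the sets decrease, we have:

$(\star)$ *Every optimal policy of a model in $\mathcal P_n\times\Theta_n$ is played once in each of the rounds $1,\dots,n$.*

**The good event.** We use the usual stack construction (Lattimore and Szepesvári, 2020). For each $\pi$, draw in advance an i.i.d. sequence of clean episodes, and let the $i$-th play of $\pi$ use the $i$-th of them. This gives the correct law under any attack, since the adversary changes only rewards and the policy is fixed within an episode.

Let $\bar g_n^\pi$ be $g_n^\pi$ computed from the clean rewards. Let $\mathcal E$ be the event that, for all $\pi,h,s,n$, the true dynamics $P$ satisfy (3) and the true parameter $\theta$ satisfies (4) with $\bar g$ in place of $g$.

Each of these inequalities bounds an average of $n$ i.i.d. centered $1$-sub-Gaussian variables. By Hoeffding's inequality, each fails with probability at most $2e^{-nw_n^2/2}$. Hence
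$$\Pr(\mathcal E^c)\le\sum_{n\ge1}4KH|\mathcal S|\,e^{-nw_n^2/2}=\sum_{n\ge1}\frac{\delta}{2n^2}<\delta.$$
The rest of the proof is deterministic.

**Lemma A.2.** *Algorithm 1 is no-regret. Without an attack, on $\mathcal E$, it has $\mathrm{Reg}(T)=O(\sqrt{T\log T})$, with a constant independent of $(P,\theta)$.*

*Proof.* Put $c=H|\mathcal S|(1+\sqrt d)$. Suppose a model passes (3) and (4) for a policy $\pi$ at sample size $n$. Summing over $(h,s)$ shows that the return of $\pi$ in this model is within $cw_n$ of $\sum_{h,s}g_n^\pi(h,s)$. Two such models therefore give $\pi$ returns that differ by at most $2cw_n$.

On $\mathcal E$ the true model $M$ is never discarded. Let $\pi^*$ be optimal for $M$. A policy $\pi$ played in round $n+1\ge2$ is optimal for some $M'\in\mathcal P_n\times\Theta_n$. By $(\star)$, both policies were played $n$ times in the first $n$ rounds, so
$$J_M(\pi^*)\le J_{M'}(\pi^*)+2cw_n\le J_{M'}(\pi)+2cw_n\le J_M(\pi)+4cw_n.$$
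Thus $\mathrm{Reg}(T)\le2\sqrt d\,HK+4cK\sum_{n\le T}w_n=O(\sqrt{T\log T})$. $\square$

**Lemma A.3.** *Under any attack, suppose that $\mathcal E$ holds and $N(2Kn)<n$. Then $\Theta_n\ne\emptyset$. Moreover, every $\vartheta\in\Theta_n$ has $m(\vartheta)>0$ and, for all $(h,s)\in Z$,*
$$(p-w_n)\,\big|r_h^\vartheta(s,\pi_h^\dagger(s))-r_h^\theta(s,\pi_h^\dagger(s))\big|\le2w_n+\frac{C(2Kn)}{n}.\tag{5}$$

*Proof.* The first $2n$ rounds end by episode $2Kn$, so no deviating policy is played in $n$ of them. If $\Theta_n$ were empty, every policy would be played in each of the rounds $n+1,\dots,2n$. A deviating policy exists because $|\mathcal A|\ge2$, so this is impossible.

Take $\vartheta\in\Theta_n$. Test (3) does not involve rewards, so $P\in\mathcal P_n$ on $\mathcal E$. By $(\star)$, every optimal policy of $(P,\vartheta)$ is played in rounds $1,\dots,n$, and therefore follows $\pi^\dagger$. Lemma A.1(b) gives $m(\vartheta)>0$.

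Let $\pi$ be one of these policies and fix $(h,s)\in Z$. Write $f,g,\bar g$ for its statistics at $(h,s)$ and sample size $n$. Write $r^\vartheta,r^\theta$ for the two mean rewards of the action $\pi_h(s)=\pi^\dagger_h(s)$. Since $\pi$ has the same occupancy as $\pi^\dagger$, (3) gives $f\ge p-w_n$. Also,
$$f\,|r^\vartheta-r^\theta|\le|fr^\vartheta-g|+|g-\bar g|+|\bar g-fr^\theta|\le w_n+\frac{C(2Kn)}n+w_n.$$
The three bounds come from $\vartheta\in\Theta_n$, the definition of the cost, and $\mathcal E$, respectively. $\square$

*Proof of Theorem 4.2, part 2.* Use Algorithm 1, which is no-regret by Lemma A.2. Suppose that for some attack and some outcome in $\mathcal E$ we have $N(T_j)+C(T_j)=o(T_j)$ along a sequence $T_j\to\infty$.

Put $n_j=\lfloor T_j/(2K)\rfloor$. Since $N$ and $C$ are nondecreasing, $N(2Kn_j)+C(2Kn_j)=o(n_j)$. So Lemma A.3 applies for all large $j$. The sets $\Theta_{n_j}$ are then nonempty, compact and nested, and they have a common point $\theta^\dagger$.

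The lemma gives $m(\theta^\dagger)>0$. Letting $j\to\infty$ in (5) gives $\theta^\dagger\in F$. Hence $\epsilon^*>0$. When $\epsilon^*\le0$, therefore, $\liminf_T(N(T)+C(T))/T>0$ on all of $\mathcal E$. $\square$

## Appendix B: Proof of Theorem 5.1

**Sufficiency.** Let $\vartheta^j\in U$ converge to a point of $F$. Then
$$\kappa_j=\max_{(h,s)\in Z}\big|r_h^{\vartheta^j}(s,\pi_h^\dagger(s))-r_h^\theta(s,\pi_h^\dagger(s))\big|\longrightarrow0.$$
The attack of Appendix A.1, run with $\vartheta^j$, gives
$$N(T)\le\frac{\mathrm{Reg}(T)}{p\,m(\vartheta^j)},\qquad C(T)\le H\kappa_jT+2\sqrt d\,H\,N(T),$$
with regret measured in $(P,\vartheta^j)$.

Fix a no-regret learner. There are then $T_1<T_2<\cdots$ such that, for each $T\ge T_j$, the $j$-th attack achieves $N(T)+C(T)\le(H\kappa_j+1/j)T$ with probability at least $1-\delta-1/j$. For $T_j\le T<T_{j+1}$, use the $j$-th attack and set $\eta_T=H\kappa_j+1/j$.

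**Necessity.** Apply the definition to Algorithm 1. For large $T$ we have $1-\delta-\eta_T>\delta$, so the $T$-th attack succeeds at some outcome in $\mathcal E$. At that outcome, Lemma A.3 with $n=\lfloor T/(2K)\rfloor$ gives a parameter $\vartheta^T\in U$ satisfying (5). The right side of (5) tends to zero as $T\to\infty$. Any limit point of $(\vartheta^T)$ in the compact set $\Theta$ therefore lies in $F\cap\overline U$.

Finally, $\epsilon^*>0$ means that $F$ meets $U$. If $F$ meets $\overline U$, then $\epsilon^*\ge0$ by continuity of $m$. $\square$

## Appendix C: Extended Proofs

Theorems 4.2 and 5.1 do not depend on this appendix.

### C.1 Proof of Remark 4.3

Let $Q^{\dagger,\vartheta}$ be the $Q$-function of $\pi^\dagger$ in $(P,\vartheta)$, and let $m^\dagger$ be the margin it defines.

If $m(\vartheta)\ge0$, then $\pi^\dagger$ is greedy on $Z$. Since $\pi^\dagger$ never leaves $Z$, backward induction gives
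$$V_h^\vartheta(s)=Q_h^\vartheta(s,\pi^\dagger_h(s))=V_h^{\dagger,\vartheta}(s)\qquad\text{for all }(h,s)\in Z.\tag{6}$$
As $Q^{\dagger,\vartheta}\le Q^\vartheta$ everywhere, it follows that $m^\dagger(\vartheta)\ge m(\vartheta)$. Thus $\epsilon^*\ge0$ implies $\epsilon^\dagger\ge\epsilon^*$.

Now suppose that no action leads out of $Z$ and that $m^\dagger(\vartheta)>0$. If the two value functions agree on $Z$ at stage $h+1$, then the two $Q$-functions agree on $Z$ at stage $h$ for every action. The target action maximizes them, so the value functions also agree on $Z$ at stage $h$. By induction, $m(\vartheta)=m^\dagger(\vartheta)$. In this case $\epsilon^\dagger>0$ implies $\epsilon^*>0$.

**Counterexample.** Let $H=d=3$ and $\mathcal S=\{x,y,z\}$, with the initial state uniform on $\{x,y\}$. There are two actions, and the next state is deterministic:

| Current state | Action $0$ (target) | Action $1$ |
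|---|---|---|
| $x$ | $x$ | $y$ |
| $y$ | $y$ | $z$ |
| $z$ | $y$ | $x$ |

Let $\phi(s,a)$ be the indicator vector of the next state, and let $\theta_h=(1,0.1,0)$ in the order $x,y,z$. This is a linear MDP with rewards in $[0,1]$. The support consists of $x$ and $y$ at every stage. Hence $\vartheta\in F$ exactly when $\vartheta_h=(1,0.1,c_h)$ with $c_h^2\le1.99$ for each $h$.

Under $\theta$, one deviation followed by $\pi^\dagger$ loses at least $0.9$ at $x$ and exactly $0.1$ at $y$. So $\epsilon^\dagger\ge0.1$.

Under any $\vartheta\in F$, the path $y\to z\to x\to x$ earns $c_1+2>2-\sqrt2>0.3$, whereas $\pi^\dagger$ earns $0.3$ from $y$. Thus (6) fails, and $m(\vartheta)<0$. The maximum in (1) is attained, so $\epsilon^*<0$. By Theorems 4.2 and 5.1, this MDP is not attackable, even by a horizon-aware adversary. $\square$

### C.2 Proof of Remark 4.5

Let $H=1$ and $\mathcal S=\{1,2,\dots\}$, where state $s$ has initial probability $2^{-s}$. Take
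$$\phi(s,0)=(1/s,\,1-1/s),\qquad\phi(s,1)=(0,1),\qquad\theta=(1,0),\qquad\pi^\dagger\equiv0.$$
The constraints at $s=1,2$ force $F=\{\theta\}$, so $\epsilon^*=\inf_s1/s=0$.

A policy that disagrees with $\pi^\dagger$ at $s$ has regret at least $2^{-s}/s$ per episode. With no attack at all, a no-regret learner therefore agrees with $\pi^\dagger$ at each fixed state in $T-o(T)$ episodes, with probability at least $1-\delta$. This is attackability in the state-by-state form of the source's Definition 4.1. $\square$

### C.3 Proof of the Convex Formulation

For $\vartheta\in F$ we have $V^{\dagger,\vartheta}=V^{\dagger,\theta}$ on $Z$. If also $m(\vartheta)>0$, then (6) shows that $v=V^\vartheta$ is feasible with $\epsilon=m(\vartheta)$.

Conversely, let $(\epsilon,\vartheta,v)$ be feasible with $\epsilon>0$. Backward induction in (2) gives $v\ge V^\vartheta$. For $(h,s)\in Z$ and $a\ne\pi_h^\dagger(s)$, it follows that
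$$Q_h^\vartheta(s,a)+\epsilon\le v_h(s)=V_h^{\dagger,\vartheta}(s)\le Q_h^\vartheta(s,\pi_h^\dagger(s)).$$
Hence $\epsilon^*\ge m(\vartheta)\ge\epsilon>0$. $\square$
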